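\documentclass[11pt,oneside]{article}

\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bO}{\bm{O}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bLambda}{\bm{\Lambda}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Consistency of Semi-Symmetric Tensor PCA\\ via a Single Eigenvalue Bound}
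\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collection of $T$ networks on the same $p$ vertices can be summarized by one low-rank network and one vector of loadings. Semi-Symmetric Tensor PCA (SS-TPCA) estimates these two factors by alternating updates, and the main theorem of Weylandt and Michailidis states that it is consistent under sub-Gaussian noise. Their proof, and the sharper one of Liu, Zheng, Zhang and Allen, applies the Davis--Kahan theorem to each update and passes the error of each factor on to the other. We give a shorter proof in which the error of the network factor is never passed on. The loading update divides by a number no smaller than the sum of the eigenvalues just computed, so one application of Weyl's inequality controls both factors. The argument treats every rank at once, has explicit constants, and needs no signal-to-noise assumption. It gives the original theorem in full, at the improved rate of Liu et al., for every iterate.
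\end{abstract}

\section{Introduction}\label{sec:introduction}

Principal Components Analysis (PCA) describes a sample by a few shared patterns and the weight that each observation puts on them. When the observations are undirected networks on a common vertex set, it is natural to ask that each pattern be a network of low rank. \citet{WM2022} proposed Semi-Symmetric Tensor PCA (SS-TPCA) for this purpose. Their algorithm alternates between a matrix $\bV$, which determines the principal network $\bV\bV^\top$, and a loading vector $\bu$. Their main result, stated as Theorems 1 and 2 for the two factors, is that a reasonably initialized run is about as accurate as matrix PCA on $p$ variables, although each network has of order $p^2$ edges.

In this paper we give a short proof of that result. The difficulty in an alternating scheme is that each update is computed from the inexact output of the other. For SS-TPCA, half of this dependence can be ignored: to show that the new $\bu$ is accurate, we need to know only that the eigenvalues attached to $\bV$ are large, and not that $\bV$ is close to the truth.

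\subsection{Selected Background and Related Work}\label{subsec:related}

\citet{WM2022} bound each update with the theorem of \citet{DK1970}, in the form given by \citet{Yu2015}, and combine the bounds in a contraction argument. They write out the rank-one case and indicate the changes needed for higher rank. The work closest to ours is that of \citet{Liu2023}, whose method for two tensors with shared loadings contains SS-TPCA as a special case. Their Theorem 1 shows that the iterates reach their statistical accuracy in one or two steps, and their Theorem 2 gives angular errors of order $\sigma\sqrt{p+T}/d$ at noise level $\sigma$ and signal strength $d$. Theirs is the simplest earlier analysis known to us. The improved rate and the fast statistical convergence are due to them; what we add is a simpler route to both.

Power iterations have also been studied in other tensor models. \citet{MR2014} give a deterministic warm-start guarantee in terms of the operator norm of the noise for a fully symmetric rank-one signal, where there is only one factor to follow. \citet{ZX2018} and \citet{Luo2021} analyze higher-order orthogonal iteration for Tucker models through recursions that link the errors of the different modes.

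The individual ingredients of our proof are standard. We bound the noise by the covering argument of \citet{TS2014}. Our treatment of the $\bV$-update is the residual argument that underlies the Davis--Kahan theorem, which takes one line when the signal has rank exactly $r$. The inequality that we use for the $\bu$-update is the familiar fact that this step cannot decrease the objective, and the passage from angles to aligned distances appears in \citet{Yu2015}, among other places. The simplification comes from using the ascent inequality to remove the error of $\bV$ from the recursion.

\subsection{Notation}\label{subsec:notation}

We write $\|\cdot\|$, $\opnorm{\cdot}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\Vcal^{p\times r}$ for the set of $p\times r$ matrices with orthonormal columns. A tensor $\Xcal\in\R^{p\times p\times T}$ is \emph{semi-symmetric} if its slices $\Xcal_1,\dots,\Xcal_T\in\R^{p\times p}$ are symmetric. For $\bu\in\R^T$ and $\bV\in\Vcal^{p\times r}$, let
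\[
\Xcal(\bu)=\sum_{t=1}^T u_t\Xcal_t\in\R^{p\times p},
\qquad
[\Xcal;\bV]=\big(\Tr(\bV^\top\Xcal_t\bV)\big)_{t=1}^T\in\R^T .
\]
By linearity of the trace, these two products are related by
\begin{equation}\label{eq:adjoint}
\langle[\Xcal;\bV],\bu\rangle=\Tr\big(\bV^\top\Xcal(\bu)\bV\big).
\end{equation}
The tensor with slices $u_t\bV\bV^\top$ is denoted by $\bV\circ\bV\circ\bu$.

\subsection{Our Contributions}\label{subsec:contributions}

We prove the consistency of SS-TPCA for every rank, with weaker hypotheses and stronger conclusions than in the original statement. The proof uses no eigenvector perturbation theorem, and its induction follows the single number $|\langle\bu^{(k)},\bu_*\rangle|$. Beyond elementary linear algebra, it relies on three textbook facts: Weyl's inequality, Hoeffding's inequality, and the size of a net of the sphere.

Section~\ref{sec:sstpca} recalls the algorithm. Section~\ref{sec:theory} states the theorems, derives the original bounds from them, and outlines the argument. Section~\ref{sec:discussion} notes some by-products. Complete proofs are in Section~\ref{app:proofs} of the Supplementary Materials.

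\section{Semi-Symmetric Tensor Principal Components Analysis}\label{sec:sstpca}

Given a rank $1\le r\le p$, SS-TPCA fits a tensor of the form $d\,\bV\circ\bV\circ\bu$ to $\Xcal$ by the following iteration.

\begin{algorithm}[H]
\caption{Rank-$r$ Single-Factor SS-TPCA \citep{WM2022}}\label{alg:sstpca}
\begin{itemize}
\item Input: a semi-symmetric tensor $\Xcal$ and a unit vector $\bu^{(0)}\in\R^T$.
\item For $k=0,1,2,\dots$:
\begin{enumerate}
\item[(i)] let the columns of $\bV^{(k+1)}\in\Vcal^{p\times r}$ be eigenvectors of $\Xcal(\bu^{(k)})$ for its $r$ eigenvalues of largest absolute value;
\item[(ii)] let $\bu^{(k+1)}=[\Xcal;\bV^{(k+1)}]\,/\,\|[\Xcal;\bV^{(k+1)}]\|$.
\end{enumerate}
\item Output: the last pair computed, $(\hat\bu,\hat\bV)$.
\end{itemize}
\end{algorithm}

Ties in (i) may be broken in any way, and $\bu^{(k+1)}$ may be any unit vector if the denominator in (ii) vanishes. Our bounds hold for all $k\ge1$ simultaneously. They therefore apply to $(\hat\bu,\hat\bV)$ under any stopping rule, and to any limit point of the iterates.

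\section{Consistency of SS-TPCA}\label{sec:theory}

We work in the model
\begin{equation}\label{eq:model}
\Xcal=d\,\bV_*\circ\bV_*\circ\bu_*+\Ecal,
\end{equation}
where $d>0$, $\bV_*\in\Vcal^{p\times r}$, $\bu_*\in\R^T$ is a unit vector, and $\Ecal$ is semi-symmetric. We call $\Ecal$ \emph{$\sigma^2$-sub-Gaussian} if its entries $\Ecal_{ijt}$ with $i\le j$ are independent and satisfy $\mathbb{E}\exp(x\Ecal_{ijt})\le\exp(\sigma^2x^2/2)$ for all real $x$. The first result concerns the loadings.

\begin{theorem}\label{thm:u}
Let $\Xcal$ follow \eqref{eq:model} with $\sigma^2$-sub-Gaussian noise, suppose that $|\langle\bu^{(0)},\bu_*\rangle|\ge1/2$, and let $\delta>0$. With probability at least $1-2e^{-\delta^2}$, the iterates of Algorithm~\ref{alg:sstpca} satisfy
\[
\min_{\epsilon=\pm1}\|\epsilon\bu_*-\bu^{(k)}\|\le\frac{85\,\sigma\sqrt{p+T+\delta^2}}{d}
\qquad\text{for all }k\ge1 .
\]
\end{theorem}

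The network factor obeys the same bound after scaling by $\sqrt r$.

\begin{theorem}\label{thm:V}
In the setting of Theorem~\ref{thm:u}, and on the same event,
\[
\min_{\bO\in\Vcal^{r\times r}}\frac{\|\bV_*-\bV^{(k)}\bO\|_F}{\sqrt r}\le\frac{85\,\sigma\sqrt{p+T+\delta^2}}{d}
\qquad\text{for all }k\ge1 .
\]
\end{theorem}

The event in question depends only on $\Ecal$, so $\bu^{(0)}$ may be computed from the data.

\subsection{Connection with the Original Statement}\label{sec:original}

\citet{WM2022} assume that $d\gtrsim\sigma r\sqrt T(\sqrt p+\sqrt{\log T})$ and that
\[
|1-\langle\bu^{(0)},\bu_*\rangle|\le\tan^{-1}(0.5)-\frac{5\|\Ecal\|_{r\text{-op}}}{d(1-c)},
\]
where $\|\Ecal\|_{r\text{-op}}=\max_{\bV\in\Vcal^{p\times r}}\|[\Ecal;\bV]\|$ and $0\le c<1$.\footnote{Their statement says only $c<1$. In their proof $c$ is a product of two nonnegative contraction factors. Some lower bound on $c$ is necessary, since letting $c\to-\infty$ would force the error to vanish.} This condition gives $\langle\bu^{(0)},\bu_*\rangle\ge1-\tan^{-1}(0.5)>1/2$, so our theorems apply. Take $\delta^2=p+T$ and use $p+T\le2pT$. With probability at least $1-2e^{-(p+T)}$,
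\[
\min_{\epsilon=\pm1}\frac{\|\epsilon\bu_*-\hat\bu\|}{\sqrt T}\le\frac{170\,\sigma\sqrt p}{d},
\qquad
\min_{\bO\in\Vcal^{r\times r}}\frac{\|\bV_*-\hat\bV\bO\|_F}{\sqrt{pr}}\le\frac{170\,\sigma\sqrt T}{d}.
\]
Their Theorems 1 and 2 assert these bounds with an unspecified constant, an additional factor $r/(1-c)\ge1$, and an allowance for a $\sqrt{\log T}$ term. Both theorems therefore follow, and the assumption on $d$ is not needed.

\subsection{Outline of the Proof of Theorems~\ref{thm:u} and~\ref{thm:V}}\label{sec:outline}

For every rank, we measure the noise by the same quantity,
\[
\eta=\max_{\|\bw\|=1}\opnorm{\Ecal(\bw)}=\max_{\|\bv\|=\|\bw\|=1}|\bv^\top\Ecal(\bw)\bv| .
\]
A union bound over a net controls its size.

\begin{proposition}\label{prop:noise}
If $\Ecal$ is $\sigma^2$-sub-Gaussian and $\delta>0$, then $\eta\le12\,\sigma\sqrt{p+T+\delta^2}$ with probability at least $1-2e^{-\delta^2}$.
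\end{proposition}

The rest of the argument is deterministic.

\begin{proposition}\label{prop:det}
Let $\Xcal$ follow \eqref{eq:model} with any semi-symmetric $\Ecal$, and suppose that $|\langle\bu^{(0)},\bu_*\rangle|\ge1/2$. Then, for all $k\ge1$,
\[
\min_{\epsilon=\pm1}\|\epsilon\bu_*-\bu^{(k)}\|\le\frac{5\sqrt2\,\eta}{d},
\qquad
\min_{\bO\in\Vcal^{r\times r}}\|\bV_*-\bV^{(k)}\bO\|_F\le\frac{5\sqrt{2r}\,\eta}{d}.
\]
\end{proposition}

To see why, consider one pass $\bu\mapsto\bV\mapsto\bu^+$ of the algorithm. Let $\bLambda$ be the diagonal matrix of selected eigenvalues and let $\hat d=\|[\Xcal;\bV]\|/r$. The two updates read
\begin{align*}
\bV\bLambda&=(\text{columns in the span of }\bV_*)+\Ecal(\bu)\bV,\\
\bu^+\hat d&=(\text{a multiple of }\bu_*)+[\Ecal;\bV]/r .
\end{align*}
Both noise terms have operator norm at most $\eta$, so it is enough to bound $\bLambda$ and $\hat d$ from below. Weyl's inequality does this for $\bLambda$. By \eqref{eq:adjoint}, $\hat d$ is at least the average of the diagonal entries of $\bLambda$, so the same bound holds for $\hat d$.

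This last step is where we depart from the earlier proofs. The coefficient of $\bu_*$ in the second line depends on the accuracy of $\bV$, and estimating it ties the two errors together. In \citet{WM2022} this leads to two coupled trigonometric inequalities, two contraction constants, a geometric series, and a check that the iterates stay in the contracting region. \citet{Liu2023} need no geometric series, but each of their Davis--Kahan bounds still carries a factor determined by the error of the preceding update. We never have to compute that coefficient.

\section{Discussion}\label{sec:discussion}

We have derived the consistency of both SS-TPCA factors from one lower bound on the eigenvalues that the algorithm selects. Three further facts can be read off from the proof of Proposition~\ref{prop:det}. First, the proof is unchanged if $d\,\bV_*\bV_*^\top$ is replaced by $\bV_*\bD\bV_*^\top$ with $\bD\succeq d\bI$, so the principal network may have unequal eigenvalues. Second, a weaker start costs only one pass. If $|\langle\bu^{(0)},\bu_*\rangle|>5\eta/(2d)$, then Parts I and II show that the sine of the angle between $\bu^{(1)}$ and $\bu_*$ is at most $2/3$, and the conclusions hold for $k\ge2$. A condition of this form is Assumption 2 of \citet{Liu2023}. Third, for any start, the sine of the angle between $\hat\bu$ and $\bu_*$ is at most $\eta/\hat d$, where $\hat d=\|[\Xcal;\hat\bV]\|/r$ is the fitted scale. When $\sigma$ is known, Proposition~\ref{prop:noise} turns this into an error bound that can be computed from the output.

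Like the original theorem, our results concern the statistical accuracy of a single factor. They do not address numerical convergence of the iterates or the estimation of several factors by deflation.

\clearpage
\appendix
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}

\section{Proofs for Section~\ref{sec:theory} -- Consistency of SS-TPCA}\label{app:proofs}

We use the following textbook facts.
\begin{itemize}
\item \emph{Weyl's inequality} \citep[Theorem 4.5.3]{Vershynin2018}. For symmetric $\bA$ and $\bB$, the $i$th largest eigenvalues of $\bA$ and $\bA+\bB$ differ by at most $\opnorm{\bB}$.
\item \emph{Nets} \citep[Corollary 4.2.13]{Vershynin2018}. The unit sphere of $\R^n$ has a $1/4$-net of size at most $9^n$, that is, a subset within distance $1/4$ of every point of the sphere.
\item \emph{Hoeffding's inequality} \citep[Proposition 2.5]{Wainwright2019}. If the $Z_i$ are independent with $\mathbb{E}e^{xZ_i}\le e^{\sigma^2x^2/2}$ for all $x$, then $P(|\sum_ib_iZ_i|>\tau)\le2\exp\big(-\tau^2/(2\sigma^2\sum_ib_i^2)\big)$ for $\tau>0$.
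\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Define the sines
\[
s(\bV)=\opnorm{(\bI-\bV_*\bV_*^\top)\bV},\qquad s(\bu)=\|(\bI-\bu_*\bu_*^\top)\bu\| .
\]
In Parts I--III we show that $s(\bV^{(k)})$ and $s(\bu^{(k)})$ are at most $5\eta/d$ for all $k\ge1$. Neither exceeds $1$, so for this claim we may assume $\eta\le d/5$.

Consider one pass $\bu\mapsto\bV\mapsto\bu^+$ in which $a=\langle\bu,\bu_*\rangle$ satisfies $|a|\ge1/2$. Changing the sign of $\bu$ does not affect the updates, so take $a\ge1/2$. Put $\lambda=da-\eta$, and note that $\lambda\ge3d/10>\eta$.

\textbf{I. The $\bV$-Update.}
We have $\Xcal(\bu)=da\,\bV_*\bV_*^\top+\Ecal(\bu)$. By Weyl's inequality, $r$ eigenvalues of this matrix are at least $\lambda$ and the others lie in $[-\eta,\eta]$. The algorithm selects the former, so $\Xcal(\bu)\bV=\bV\bLambda$ for a diagonal $\bLambda\succeq\lambda\bI$. Multiplying $\bV=\Xcal(\bu)\bV\bLambda^{-1}$ by $\bI-\bV_*\bV_*^\top$ removes the signal and leaves
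\[
s(\bV)\le\opnorm{\Ecal(\bu)\bV\bLambda^{-1}}\le\frac{\eta}{\lambda}.
\]

\textbf{II. The $\bu$-Update.}
Identity \eqref{eq:adjoint}, applied to $\Xcal$ and to $\Ecal$, gives
\[
\|[\Xcal;\bV]\|\ge\langle[\Xcal;\bV],\bu\rangle=\Tr\bLambda\ge r\lambda,
\qquad
\|[\Ecal;\bV]\|=\max_{\|\bw\|=1}\Tr\big(\bV^\top\Ecal(\bw)\bV\big)\le r\eta .
\]
The vectors $[\Xcal;\bV]$ and $[\Ecal;\bV]$ differ by a multiple of $\bu_*$, which $\bI-\bu_*\bu_*^\top$ removes. Hence
\[
s(\bu^+)\le\frac{\|[\Ecal;\bV]\|}{\|[\Xcal;\bV]\|}\le\frac{\eta}{\lambda}.
\]

\textbf{III. Induction.}
Since $\eta/\lambda\le10\eta/(3d)\le2/3$, we have $\langle\bu^+,\bu_*\rangle^2=1-s(\bu^+)^2\ge5/9>1/4$. The condition $|a|\ge1/2$ therefore holds at every pass, and both sines are at most $10\eta/(3d)\le5\eta/d$ for all $k\ge1$.

\textbf{IV. Alignment.}
For any $\bV\in\Vcal^{p\times r}$, take a polar decomposition $\bV^\top\bV_*=\bO\bH$, with $\bO$ orthogonal and $\bm{0}\preceq\bH\preceq\bI$. Then
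\[
\|\bV_*-\bV\bO\|_F^2=2(r-\Tr\bH)\le2(r-\Tr\bH^2)=2\|(\bI-\bV_*\bV_*^\top)\bV\|_F^2\le2r\,s(\bV)^2 .
\]
The same computation with one column gives $\min_{\epsilon=\pm1}\|\epsilon\bu_*-\bu\|^2\le2\,s(\bu)^2$ for any unit vector $\bu$. Inserting the bound $5\eta/d$ on the sines completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
For fixed unit vectors $\bv\in\R^p$ and $\bw\in\R^T$, the quantity $\bv^\top\Ecal(\bw)\bv$ is a linear combination of the independent entries $\Ecal_{ijt}$, $i\le j$. The coefficients are $w_tv_i^2$ for $i=j$ and $2w_tv_iv_j$ for $i<j$, and their squares sum to $2-\sum_iv_i^4\le2$. By Hoeffding's inequality,
\[
P\big(|\bv^\top\Ecal(\bw)\bv|>\tau\big)\le2e^{-\tau^2/(4\sigma^2)} .
\]
Fix $1/4$-nets of the two spheres, giving at most $9^{p+T}$ pairs. Let $(\bv,\bw)$ attain $\eta$, and let $\bv'$ and $\bw'$ be the nearest net points. Each of the three terms on the right of
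\[
\bv^\top\Ecal(\bw)\bv-\bv'^\top\Ecal(\bw')\bv'
=(\bv-\bv')^\top\Ecal(\bw)\bv+\bv'^\top\Ecal(\bw)(\bv-\bv')+\bv'^\top\Ecal(\bw-\bw')\bv'
\]
is at most $\eta/4$ in absolute value, so $|\bv'^\top\Ecal(\bw')\bv'|\ge\eta/4$. Take $\tau=3\sigma\sqrt{p+T+\delta^2}$. Since $\log9<9/4$, a union bound gives
\[
P(\eta>4\tau)\le2\cdot9^{p+T}e^{-9(p+T+\delta^2)/4}\le2e^{-\delta^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:u} and~\ref{thm:V}]
On the event of Proposition~\ref{prop:noise}, apply Proposition~\ref{prop:det} and use $5\sqrt2\cdot12<85$.
\end{proof}

\end{document}
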